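\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Sp}{{\mathbb S}}
\newcommand{\Pj}{{\mathbb P}}
\newcommand{\T}{{\mathtt T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{A local version of Yuan's Lemma and removable sets in second-order optimality conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yuan's Lemma holds for sets of matrices of rank at most $2$, by {\it [G. Haeser. An extension of Yuan's Lemma and its applications in optimization. J. Optim. Theory Appl., 174:641--649, 2017]}. We show that, in every dimension $n\neq2$, it is enough to bound the rank of the matrices that are active at the same point. More generally, a local rank of at most $k+1$ gives a convex combination with at most $k-1$ negative eigenvalues, unless $k<n\leq k+\rho(k)$, where $\rho$ is the Radon-Hurwitz function. When the local rank is measured on an arbitrary cover of the sphere, each of these dimensions is a true exception. We then localize the assumption that the rank of the Jacobian matrix increases at most by one. The second-order condition with a single Lagrange multiplier still holds if this assumption fails on a set of zero $(s-2)$-dimensional Hausdorff measure, where $s$ is the dimension of the critical subspace. This is sharp for every $s\geq2$.

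{\bf Keywords: }Quadratic forms, second-order optimality conditions, Radon-Hurwitz numbers, removable sets.
\end{abstract}

\section{Introduction}

Under the Mangasarian-Fromovitz constraint qualification, each critical direction at a local minimizer has a Lagrange multiplier for which the curvature of the Lagrangian is non-negative. One multiplier need not serve all directions, even on the critical subspace \cite{ani}. Two kinds of rank assumption are known to remedy this, and both are studied by Haeser in \cite{haeser}.

The first kind concerns Hessians. If the maximum of two quadratic forms is non-negative, Yuan's Lemma \cite{yuan} provides a positive semidefinite convex combination, and Baccari and Trad \cite{bt} used this to treat a segment of multipliers. Haeser extended the lemma to any set of matrices of rank at most $2$. Song and Xia \cite{sx} reached rank $3$, when $n\geq3$ and some linear combination is positive definite.

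The second kind concerns gradients. Andreani, Mart\'inez and Schuverdt \cite{ams} conjectured that one multiplier suffices on the critical subspace when the rank of the Jacobian matrix increases at most by one near the minimizer. After partial results in \cite{bhrv,haeser}, Mascarenhas \cite{masc} proved the conjecture. It has recently been extended to a weaker constraint qualification, under the same rank assumption \cite{ahrs}.

These assumptions involve all the matrices, or all the constraints active at the minimizer. Yet in a given direction only some of the forms attain the maximum, and at a nearby feasible point only some of the constraints remain active. We ask whether it is enough to bound the rank of those that are active {\it at the same point}. The answer is yes, apart from exceptions of topological origin. In particular, the total rank may be arbitrarily large.

In Section 2 we prove a local version of Yuan's Lemma for every value of the local rank, and we find the exceptional dimensions. Section 3 gives the corresponding optimality condition. In Section 4 we turn to the Jacobian matrix, and we show that the assumption of \cite{ams} may fail on any set of codimension larger than two relative to the critical subspace. This set may contain the minimizer itself. Section 5 contains final remarks.

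{\bf Notation:} The rank of a set of matrices is the dimension of its linear span. The index of a symmetric matrix is its number of negative eigenvalues, and $\langle A,X\rangle=\tr(AX)$. We write $\Sp^{n-1}$ for the unit sphere of $\R^n$, and $\Pj^{n-1}$ for the real projective space, whose points we represent by unit vectors. We set $e(\theta)=(\cos\theta,\sin\theta)$. A first-order cone is the sum of a subspace and a ray, possibly trivial. If $k=2^{4a+b}c$ with $c$ odd and $0\leq b\leq3$, the Radon-Hurwitz number of $k$ is $\rho(k)=8a+2^b$.

\section{A Local Version of Yuan's Lemma}

Let $A_1,\dots,A_m\in\R^{n\times n}$ be symmetric. We are interested in the condition
\begin{equation}\label{max}
\max_{i=1,\dots,m}\{x^\T A_ix\}\geq0,\quad\forall x\in\R^n,
\end{equation}
and we denote by $I(x)$ the set of indices at which the maximum is attained. Our starting point is the following result.

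\begin{lemma}[\cite{yuan,haeser}]\label{known}
If $\rank\{A_1,\dots,A_m\}\leq2$, then \eqref{max} holds if and only if some convex combination of the matrices is positive semidefinite.
\end{lemma}

To localize the rank, we record which forms are used to verify \eqref{max} at each point.

\begin{definition}
A {\it cover} for $A_1,\dots,A_m$ is a family of closed sets $C_i=-C_i\subseteq\Sp^{n-1}$, possibly empty, whose union is $\Sp^{n-1}$ and such that $x^\T A_ix\geq0$ on $C_i$. The {\it rank} of the cover is $\max_{x\in\Sp^{n-1}}\rank\{A_i\mid x\in C_i\}$.
\end{definition}

A cover exists exactly when \eqref{max} holds. In that case one may take the {\it active cover} $C_i=\{x\in\Sp^{n-1}\mid i\in I(x)\}$.

\begin{theorem}\label{local}
Let $k\geq1$.
\begin{itemize}
\item[(a)] If $A_1,\dots,A_m$ have a cover of rank at most $k+1$, then some convex combination of them has index at most $k$. Moreover, some convex combination has index at most $k-1$, unless
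\begin{equation}\label{range}
k<n\leq k+\rho(k).
\end{equation}
\item[(b)] For every $n$ satisfying \eqref{range}, there are matrices with a cover of rank at most $k+1$, all of whose convex combinations have index at least $k$. If $n-k\in\{1,2,4\}$, this can be achieved with the active cover.
\end{itemize}
\end{theorem}

Index bounds in terms of the total number of forms are classical; see \cite{aru}, and \cite{cy} for three forms. The use of Stiefel-Whitney classes of eigenspace bundles for quadratic inequalities is taken from Agrachev and Lerario \cite{al}. Radon-Hurwitz numbers also govern linear spaces of nonsingular symmetric matrices \cite{alp}. Here they enter through the next lemma, for which we use the basic properties of characteristic classes \cite{ms}.

\begin{lemma}\label{top}
Let $k\geq1$ and let $Y$ be a finite union of polytopes of dimension at most $k$, consisting of symmetric $n\times n$ matrices of index at least $k$. Suppose that $M:\Pj^{n-1}\to Y$ is continuous and $x^\T M(x)x>0$ for all $x$. Then some matrix in $Y$ has index exactly $k$, and there is a continuous map $F:\Pj^{n-1}\to\Sp^k$ that is non-zero on $H^k(\,\cdot\,;\Z_2)$.
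\end{lemma}

\begin{proof}
We first select a vector in the negative eigenspace of each $B\in Y$. Let $\psi:\R\to\R$ be smooth, positive on $(-\infty,0)$ and zero elsewhere. The matrix $\psi(B)$ depends smoothly on $B$, and its range is the negative eigenspace of $B$. Triangulate $Y$. Near any point of an open simplex there is $R\in\R^{k\times n}$ such that $R\psi(B)$ is surjective, so $(B,v)\mapsto R\psi(B)v$ is a submersion there. By parametric transversality, for almost every $v\in\R^n$, zero is a regular value of $B\mapsto R\psi(B)v$ on that neighborhood in the simplex. Countably many neighborhoods suffice. Hence we may fix $v$ so that $\sigma(B)=\psi(B)v$ has no zeros on simplices of dimension less than $k$, and only isolated zeros on the open $k$-simplices. The zero set $Z$ of $\sigma$ is compact, and therefore finite.

From now on, cohomology has coefficients in $\Z_2$, and $a$ is the generator of $H^1(\Pj^{n-1})$. Note that $n\geq k+1$, because $M(x)$ also has a positive eigenvalue. Let $Q$ be the bundle over $\Pj^{n-1}$ with fiber $\R^n/\R x$. Its Stiefel-Whitney classes are $w_j(Q)=a^j$. Consider the section
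$$\xi(x)=\sigma(M(x))+\R x.$$
Since $x$ is not in the negative eigenspace of $M(x)$, this section vanishes exactly on the disjoint closed sets $M^{-1}(B)$, $B\in Z$. Pulling back the Thom class of $Q$ by $\xi$ near each of these sets, and using excision, we obtain classes
$$c_B\in H^{n-1}(\Pj^{n-1},\Pj^{n-1}\setminus M^{-1}(B)),\quad B\in Z.$$
Their images in $H^{n-1}(\Pj^{n-1})$ add up to $w_{n-1}(Q)\neq0$. Fix $B_0\in Z$ such that the image of $c_{B_0}$ is not zero.

Take $\eta>0$ smaller than $\min_xx^\T M(x)x$ and than the positive eigenvalues of $B_0$. Let $D$ be an open $k$-disc around $B_0$, with closure inside its open simplex. We take $D$ so small that $D\cap Z=\{B_0\}$ and $\eta$ is not an eigenvalue of any $B\in D$. The sums $N(B)$ of the eigenspaces with eigenvalues below $\eta$ form a trivial bundle $N$ over $D$, of some rank $\nu$. We have $k\leq\mbox{index}(B_0)\leq\nu$, and $\sigma$ is a section of $N$.

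On the open set $U=M^{-1}(D)$ we have $x\notin N(M(x))$. Thus $Q|_U\cong M^*N\oplus Q'$, and $\xi=(\sigma\circ M,0)$ in this splitting. As $N$ is trivial, the top Stiefel-Whitney class of $Q'$ is $a^{n-1-\nu}|_U$. The product formula for Thom classes gives
\begin{equation}\label{product}
c_{B_0}|_U=M^*u\smile a^{n-1-\nu}|_U,
\end{equation}
where $u\in H^\nu(D,D\setminus\{B_0\})$ is the pull-back by $\sigma$ of the Thom class of $N$. Since $c_{B_0}\neq0$, we have $u\neq0$, which forces $\nu=k$. In particular, $B_0$ has index $k$.

Finally, let $F$ be $M$ followed by the quotient map $Y\to Y/(Y\setminus D)=\Sp^k$, and let $\iota$ generate $H^k(\Sp^k)$. By \eqref{product} and excision, the image of $c_{B_0}$ in $H^{n-1}(\Pj^{n-1})$ is $F^*\iota\smile a^{n-1-k}$. Hence $F^*\iota\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}(a)]
Assume that every convex combination has index at least $k$. We must show that one of them has index $k$ and that \eqref{range} holds.

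The zero matrix is not in the convex hull, so some linear functional $\ell$ is positive on all $A_i$. Multiplying the matrices by positive numbers affects neither the cover nor the set of indices of the convex combinations, so we may assume $\ell(A_i)=1$. Then each polytope $\conv\{A_i\mid x\in C_i\}$ has dimension at most $k$. Let $Y_0$ be their union. By compactness, there is $\varepsilon>0$ such that all matrices in $Y=Y_0+\varepsilon I$ have index at least $k$.

For small $\delta>0$ and every $x\in\Sp^{n-1}$, the sets $C_i$ at distance less than $\delta$ from $x$ have a common point, and $x^\T A_ix>-\varepsilon$ for each of them. Let $t_i(x)$ be proportional to $\max\{0,\delta-\mbox{dist}(x,C_i)\}$, with $\sum_it_i(x)=1$. These functions are even and continuous, and Lemma \ref{top} applies to $M(x)=\sum_it_i(x)A_i+\varepsilon I$. This gives a map $F:\Pj^{n-1}\to\Sp^k$ that is non-zero on $H^k(\,\cdot\,;\Z_2)$; in particular $n>k$. It also gives a matrix in $Y_0$ with at most $k$ eigenvalues below $-\varepsilon$. Letting $\varepsilon\to0$, we obtain a convex combination of index $k$.

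Suppose that $n>k+\rho(k)$, and restrict $F$ to $\Pj^{k+\rho(k)}$. If $k$ is odd, then $\rho(k)=1$ and $H^k(\Pj^{k+1};\Z)=0$. This is a contradiction, since the generator of $H^k(\Sp^k;\Z_2)$ is the reduction of an integral class.

If $k$ is even, then $\Pj^k$ is not orientable, and by Hopf's theorem the maps $\Pj^k\to\Sp^k$ are classified up to homotopy by their degree modulo $2$. Hence $F|_{\Pj^k}$ is homotopic to the quotient map $\Pj^k\to\Pj^k/\Pj^{k-1}=\Sp^k$. By homotopy extension, we obtain a map $\Pj^{k+\rho(k)}/\Pj^{k-1}\to\Sp^k$ whose restriction to $\Pj^k/\Pj^{k-1}$ has degree one. Adams \cite[Theorem 1.2]{adams} proved that no such map exists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}(b)]
Let $q=n-k\leq\rho(k)$. By the Hurwitz-Radon theorem, there is a bilinear map $\R^q\times\R^k\to\R^k$ with $\|y*z\|=\|y\|\|z\|$ and $e_1*z=z$, where $e_1$ is the first coordinate vector. The formula
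$$H(y,z)=(\|y\|^2-\|z\|^2,\;2\,y*z)$$
defines a map $H:\Pj^{n-1}\to\Sp^k$. Let $\Pj^k$ be the projective space of $V=\R e_1\times\R^k$. The restriction of $H$ to $\Pj^k$ is the quotient map that collapses $\Pj^{k-1}=\{y=0\}$.

Triangulate $\Pj^k$, with vertices $v_1,\dots,v_m$, so finely that $(v_i^\T x)^2>2/3$ on the closed star of $v_i$. Barycentric coordinates give a map $t:\Pj^k\to\Delta$, where $\Delta$ is the $k$-skeleton of the standard simplex of $\R^m$. Since $\Delta$ is $(k-1)$-connected, $t$ is null-homotopic on $\Pj^{k-1}$. So $t$ is homotopic to $t'\circ H|_{\Pj^k}$ for some $t':\Sp^k\to\Delta$. The latter map extends to $\Pj^{n-1}$, and by homotopy extension so does $t$.

Let $C_i=\{x\in\Sp^{n-1}\mid t_i(x)\geq1/(k+1)\}$. Each point of the sphere is in at least one and at most $k+1$ of these sets. With $\Pi$ the orthogonal projection onto $V^\perp$, define
$$A_i=v_iv_i^\T-\tfrac23I+\kappa\Pi.$$
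On the compact set $C_i$ we have $(v_i^\T x)^2>2/3$ wherever $\Pi x=0$. Hence $x^\T A_ix>0$ on $C_i$ for large $\kappa$, and we have a cover of rank at most $k+1$. The restriction to $V$ of any convex combination is $X-\frac23I$, with $X$ positive semidefinite of trace one. At most one eigenvalue of $X$ reaches $2/3$, so the index is at least $k$.

Now let $q\in\{1,2,4\}$. Then $q\leq\rho(k)$ means that $q$ divides $k$, so $\R^n$ is a vector space over $\F=\R$, $\mathbb C$ or $\mathbb H$, with $\dim_\R\F=q$. Choose orthogonal projections $P_1,\dots,P_m$ onto $\F$-lines such that $\max_ix^\T P_ix\geq3/4$ on the sphere. Let $A_i=P_i-c_iI$ with $c_i\in(2/3,3/4)$, so that \eqref{max} holds. The functions $x^\T P_ix$ are smooth functions on the projective space over $\F$, which has real dimension $k$. Any $k+1$ of their differences therefore define a map whose image in $\R^{k+1}$ has measure zero. Thus, for almost every choice of the $c_i$, no $k+2$ of the forms agree at a unit vector, and the active cover has rank at most $k+1$.

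A convex combination of the $P_i$ is positive semidefinite with trace $q$, and its eigenvalues have multiplicities divisible by $q$. So at most $q$ of its eigenvalues reach $2/3$, and every convex combination of the $A_i$ has index at least $n-q=k$.
\end{proof}

Since $\rho(1)=1$, the case $k=1$ reads as follows.

\begin{corollary}\label{localyuan}
Let $n\neq2$, and suppose that $\rank\{A_i\mid i\in I(x)\}\leq2$ for every $x\neq0$. Then \eqref{max} holds if and only if some convex combination of $A_1,\dots,A_m$ is positive semidefinite.
\end{corollary}

This contains Lemma \ref{known}; when $n=2$, add a zero row and column. It also contains \cite[Theorem 5]{sx}. Indeed, let $n\geq3$, and suppose that the matrices satisfy \eqref{max} and span a three-dimensional space with a positive definite element $P$. If no convex combination is positive semidefinite, then $0\notin\conv\{A_1,\dots,A_m,-P\}$. After rescaling the $A_i$, there is a linear functional with $\ell(A_i)=1$ and $\ell(P)<0$. If the matrices active at some $x\neq0$ had rank $3$, linearity would give $x^\T Px=\ell(P)\max_ix^\T A_ix\leq0$, which is false. So Corollary \ref{localyuan} applies and yields a contradiction.

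The special case of Corollary \ref{localyuan} in which at most two indices are active at each point is close to the exactness results for non-intersecting quadratic constraints in \cite{akw,akk,yab}.

\begin{example}\label{caps}
Let $n\geq3$, let $A_0$ be symmetric and not diagonal, and let $A_i=A_0+3e_ie_i^\T-2I$ for $i=1,\dots,n$. These matrices have rank $n+1$. An index $i\geq1$ can be active at a unit vector only if $x_i^2\geq2/3$. Hence at most two matrices are active at the same point, and Corollary \ref{localyuan} applies.
\end{example}

\begin{example}\label{plane}
The exception $n=2$ is the familiar planar one \cite{ani}. Define three forms by $e(\theta)^\T A_ie(\theta)=\cos(2\theta-2\pi i/3)-1/3$, $i=1,2,3$. On the circle their maximum is at least $1/6$, and they are never all equal. However, every convex combination has trace $-2/3$.
\end{example}

\section{A Second-order Optimality Condition}

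We now consider the problem
\begin{equation}\label{nlp}
\begin{array}{ll}\mbox{Minimize}&f(x),\\ \mbox{subject to}&h(x)=0,\quad g(x)\leq0,\end{array}
\end{equation}
with $f:\R^n\to\R$, $h:\R^n\to\R^{p_1}$ and $g:\R^n\to\R^{p_2}$ of class $C^2$. Let $A(x)=\{i\mid g_i(x)=0\}$ and $L(x,\lambda,\mu)=f(x)+\lambda^\T h(x)+\mu^\T g(x)$. For $B\subseteq\{1,\dots,p_2\}$, let $J_B(x)$ be the matrix whose columns are all the $\nabla h_i(x)$ together with the $\nabla g_i(x)$, $i\in B$.

The Mangasarian-Fromovitz constraint qualification (MFCQ) holds at a feasible $x^*$ if no non-trivial combination of the columns of $J_{A(x^*)}(x^*)$, with non-negative coefficients on the $\nabla g_i(x^*)$, is zero. At a local minimizer, it implies that the set of Lagrange multipliers
$$\Lambda(x^*)=\{(\lambda,\mu)\mid\nabla L(x^*,\lambda,\mu)=0,\ \mu\geq0,\ \mu^\T g(x^*)=0\}$$
is a non-empty polytope, and that
\begin{equation}\label{basic}
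\max_{(\lambda,\mu)\in\Lambda(x^*)}d^\T\nabla^2L(x^*,\lambda,\mu)d\geq0,\quad\forall d\in C(x^*);
\end{equation}
see \cite{bs}. Here $C(x^*)$ is the critical cone, given by $\nabla f(x^*)^\T d=0$, $\nabla h_i(x^*)^\T d=0$ for all $i$, and $\nabla g_i(x^*)^\T d\leq0$ for $i\in A(x^*)$.

Let $\Lambda(x^*;d)$ be the face of $\Lambda(x^*)$ on which the maximum in \eqref{basic} is attained. The assumptions of \cite{bt,haeser,sx} concern the whole polytope, while the next one concerns only these faces.

\begin{theorem}\label{soc}
Let $x^*$ be a local minimizer of \eqref{nlp} satisfying MFCQ, let $K\subseteq C(x^*)$ be a first-order cone with linear span $W$, and let $k\geq1$. Suppose that
$$\rank\{\nabla^2L(x^*,\lambda,\mu)\mid(\lambda,\mu)\in\Lambda(x^*;d)\}\leq k+1,\quad\forall d\in K\setminus\{0\}.$$
Unless $k<\dim W\leq k+\rho(k)$, there is a multiplier whose Hessian has index at most $k-1$ on $W$. In particular, if $k=1$ and $\dim W\neq2$, there is a multiplier whose Hessian is positive semidefinite on $K$.
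\end{theorem}

\begin{proof}
Let $A_1,\dots,A_m$ be the restrictions to $W$ of the Hessians at the vertices of $\Lambda(x^*)$. Since $W=K\cup(-K)$, they satisfy \eqref{max} by \eqref{basic}. The matrices active at $\pm d$ come from the vertices of $\Lambda(x^*;d)$, so the active cover has rank at most $k+1$. The result follows from Theorem \ref{local}(a), because the Hessian is an affine function of the multiplier.
\end{proof}

For the problem of minimizing $z$ subject to $\frac12x^\T A_ix-z\leq0$, $i=1,\dots,m$, the Hessians on the critical cone at the origin are the convex combinations of the $A_i$. Hence Theorem \ref{local}(b) shows that the list of excluded dimensions in Theorem \ref{soc} is exact whenever $4$ does not divide $k$.

\section{Removable Sets for the Assumption on the Jacobian}

Let $r=\rank J_{A(x^*)}(x^*)$. The critical subspace $S$ is the orthogonal complement of the columns of this matrix, and its dimension is $s=n-r$. The weak second-order condition is
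\begin{equation}\label{wsoc}
\exists(\lambda,\mu)\in\Lambda(x^*)\mbox{ such that }d^\T\nabla^2L(x^*,\lambda,\mu)d\geq0,\quad\forall d\in S.
\end{equation}
For $s\leq1$ it follows from \eqref{basic}. The theorem of Mascarenhas \cite{masc} gives it under MFCQ when
\begin{equation}\label{plusone}
\rank J_{A(x^*)}(x)\leq r+1\quad\mbox{for all }x\mbox{ near }x^*.
\end{equation}
We test this inequality at each feasible point, using only the constraints active there.

\begin{definition}
A feasible point $x$ is {\it exceptional} if every neighborhood of $x$ contains a feasible point $x'$ with $\rank J_{A(x)}(x')\geq r+2$.
\end{definition}

\begin{theorem}\label{removable}
Let $x^*$ be a local minimizer of \eqref{nlp} satisfying MFCQ, with $s\geq2$. If the exceptional points in some neighborhood of $x^*$ form a set $E$ of zero $(s-2)$-dimensional Hausdorff measure, then \eqref{wsoc} holds.
\end{theorem}

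Under \eqref{plusone} the set $E$ is empty, so the theorem contains the result of \cite{masc}, which the proof does not use. When $s\geq3$, the point $x^*$ may be exceptional, and then no bound on the rank in \eqref{plusone} is required.

The proof uses two lemmas. The first one shows that when the conclusion of Yuan's Lemma fails, the active indices wind around some ellipse. It examines the faces of a semidefinite feasible set, in the manner of \cite{pataki}.

\begin{lemma}\label{wind}
Suppose that \eqref{max} holds and no convex combination of $A_1,\dots,A_m$ is positive semidefinite. Then there are vectors $w_0,w_1,w_2\in\R^n$, with $w_1,w_2$ linearly independent, points $u_1,\dots,u_m\in\R^2$, and $j\in\{1,2\}$ such that, for all $\theta$,
\begin{equation}\label{winding}
i\in I(w_0+w_1\cos\theta+w_2\sin\theta)\ \Longrightarrow\ u_i^\T e(j\theta)>0.
\end{equation}
\end{lemma}

\begin{proof}
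For symmetric $X$ and real $z$, consider the polyhedron and the convex set
$$\mathcal P=\{(X,z)\mid\tr X=1,\ \langle A_i,X\rangle\leq z\ \forall i\},\qquad\mathcal K=\{(X,z)\in\mathcal P\mid X\succeq0\}.$$
By the minimax theorem, the minimum of $z$ on $\mathcal K$ is the maximum, over all convex combinations, of the smallest eigenvalue. So this minimum is negative. It is attained at an extreme point, and there $\rank X\geq2$ by \eqref{max}.

Among the extreme points with $\rank X\geq2$, choose $(X_0,z_0)$ of least rank. The points of $\mathcal K$ whose matrix has range inside that of $X_0$ form a face. Restricting all forms to the range of $X_0$, we may therefore assume that $X_0$ is positive definite and that every extreme point with singular $X$ has $\rank X=1$. The sets $\mathcal K$ and $\mathcal P$ coincide near $(X_0,z_0)$, so this point is a vertex of $\mathcal P$.

We use the following observation. Let $\Gamma$ be a non-empty proper face of $\mathcal P$, let $I_\Gamma$ index the inequalities that are tight on $\Gamma$, and let $N_\Gamma$ be the span of the matrices $X$ occurring in $\Gamma$. The affine hull of $\Gamma$ is given by $\tr X=1$ and the tight inequalities. Hence $N_\Gamma$ is the orthogonal complement of $\{A_i-A_l\mid i,l\in I_\Gamma\}$. Let $Z_1,Z_2$ be symmetric and linearly independent modulo $N_\Gamma$, and put $b_i=(\langle A_i,Z_1\rangle,\langle A_i,Z_2\rangle)$ for all $i$. Then the points $b_l$, $l\in I_\Gamma$, are not collinear. Taking $b$ in the interior of their convex hull and $u_i=b_i-b$, we find $c>0$ with
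\begin{equation}\label{surround}
\max_{l\in I_\Gamma}u_l^\T e(\theta)\geq c,\quad\forall\theta.
\end{equation}

Suppose first that $n=2$. Let $\Gamma$ be the vertex $(X_0,z_0)$ and write $X_0=w_1w_1^\T+w_2w_2^\T$. Take $Z_1=w_1w_1^\T-w_2w_2^\T$ and $Z_2=w_1w_2^\T+w_2w_1^\T$. For $x=w_1\cos\theta+w_2\sin\theta$ we have
$$2x^\T A_ix=\langle A_i,X_0\rangle+b_i^\T e(2\theta).$$
The first term is largest for the indices in $I_\Gamma$. Thus, if $i\in I(x)$, then $u_i^\T e(2\theta)\geq u_l^\T e(2\theta)$ for all $l\in I_\Gamma$. By \eqref{surround}, we have \eqref{winding} with $w_0=0$ and $j=2$.

Suppose now that $n\geq3$. Since $\mathcal P$ has a vertex, the union of its edges, bounded or not, is connected and has convex hull $\mathcal P$. As $\mathcal P\neq\mathcal K$, some path along edges goes from $(X_0,z_0)$ to a point outside $\mathcal K$. Let $(X_1,z_1)$ be the first point of the path at which the matrix is singular. It is reached along an edge $\Gamma$ containing a point $(X_2,z_2)$ with $X_2$ positive definite. Therefore $(X_1,z_1)$ is an endpoint of the face $\Gamma\cap\mathcal K$ of $\mathcal K$. So it is an extreme point, and $X_1=xx^\T$ for a unit vector $x$. Note that $I_\Gamma\subseteq I(x)$.

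Take orthonormal $y_1,y_2\perp x$, and let $Z_1=xy_1^\T+y_1x^\T$ and $Z_2=xy_2^\T+y_2x^\T$. The matrices $X_1,Z_1,Z_2$ are linearly independent and vanish as quadratic forms on $x^\perp$, while $X_2$ does not. So $Z_1,Z_2$ are independent modulo $N_\Gamma=\mbox{span}\{X_1,X_2\}$. For $x_\theta=x+\delta(y_1\cos\theta+y_2\sin\theta)$ we have
$$x_\theta^\T A_ix_\theta=x^\T A_ix+\delta\,b_i^\T e(\theta)+O(\delta^2),$$
uniformly in $\theta$. Again the first term is largest for the indices in $I_\Gamma$, so $i\in I(x_\theta)$ implies $u_i^\T e(\theta)\geq c-O(\delta)$. For small $\delta>0$ this is \eqref{winding}, with $w_0=x$, $w_1=\delta y_1$, $w_2=\delta y_2$ and $j=1$.
\end{proof}

The second lemma lifts the critical subspace to the feasible set, so that the active constraints reflect which Hessian is maximal. By the support of a multiplier we mean the set $\{i\mid\mu_i>0\}$.

\begin{lemma}\label{lift}
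Let $x^*=0$ be a local minimizer satisfying MFCQ, with $f(0)=0$ and $g(0)=0$. Assume that
\begin{equation}\label{nondeg}
\rank J_B(0)=r\quad\mbox{whenever $B$ is the support of a multiplier.}
\end{equation}
Let $\mathcal B$ be the family of supports of the vertices of $\Lambda(0)$, and let $H_B$ be the Hessian of the Lagrangian at the vertex with support $B$. Then the following hold for $w$ in a neighborhood of $0$ in $S$.
\begin{itemize}
\item[(a)] For each $B\in\mathcal B$ there is a $C^2$ map $x_B(w)\in w+S^\perp$, with $x_B(0)=0$, along which $h$ and $g_i$, $i\in B$, vanish and $J_B$ has $r$ linearly independent columns. Moreover,
$$\varphi_B(w):=f(x_B(w))=\tfrac12w^\T H_Bw+o(\|w\|^2).$$
\item[(b)] There is a continuous map $\bar x(w)$ with feasible values such that, for $B\in\mathcal B$,
$$\varphi_B(w)=\max_{B'\in\mathcal B}\varphi_{B'}(w)\iff\bar x(w)=x_B(w)\iff B\subseteq A(\bar x(w)).$$
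\end{itemize}
\end{lemma}

\begin{proof}
A multiplier with support $B$ is a vertex exactly when the columns of $J_B(0)$ are linearly independent. By \eqref{nondeg}, this happens exactly when $|B|\leq r-p_1$, and then $|B|=r-p_1$ and the columns are a basis of $S^\perp$. In particular, $B\in\mathcal B$ determines its vertex $(\lambda^B,\mu^B)$.

Let $\Pi$ be the orthogonal projection onto $S$. For $B\in\mathcal B$, the functions $(h(x),g_B(x),\Pi x)$ are $C^2$ coordinates near $0$, where $g_B=(g_i)_{i\in B}$. Let $x_B(w)$ be the point with coordinates $(0,0,w)$. Then $x_B(w)=w+o(\|w\|)$ and $\varphi_B(w)=L(x_B(w),\lambda^B,\mu^B)$. Since $\nabla L(0,\lambda^B,\mu^B)=0$, we obtain (a).

In these coordinates, the derivative of $f$ with respect to $g_i$ at the origin is $-\mu_i^B<0$. Hence, for $x\neq x_B(w)$ near $0$ with $h(x)=0$ and $\Pi x=w$,
\begin{equation}\label{mono}
g_B(x)\leq0\Rightarrow f(x)>\varphi_B(w),\qquad g_B(x)\geq0\Rightarrow f(x)<\varphi_B(w).
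\end{equation}

Let $B$ maximize $\varphi_B(w)$. We claim that $x_B(w)$ is feasible. Otherwise $g_l(x_B(w))>0$ for some $l\notin B$, and we pivot as in the simplex method. Since $\nabla g_l(0)$ is a combination of the columns of $J_B(0)$, there is a half-line of solutions of $\nabla L(0,\lambda,\mu)=0$, starting at $(\lambda^B,\mu^B)$, along which $\mu_l$ increases and $\mu_i=0$ for $i\notin B\cup\{l\}$. It meets the polytope $\Lambda(0)$ in a segment of positive length. The other endpoint has a support $B'$ with $l\in B'\subsetneq B\cup\{l\}$, so $B'\in\mathcal B$. The second implication in \eqref{mono}, applied to $B'$ and $x=x_B(w)$, gives $\varphi_B(w)<\varphi_{B'}(w)$. This contradiction proves the claim.

By the first implication in \eqref{mono}, all maximizing sets $B$ give the same point $x_B(w)$, which we call $\bar x(w)$. The map $\bar x$ is continuous, because it is continuous on each of finitely many closed sets that cover its domain. The first equivalence in (b) follows from $f(\bar x(w))=\max_B\varphi_B(w)$, and the second from the choice of coordinates.
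\end{proof}

\begin{proof}[Proof of Theorem \ref{removable}]
After a translation and the removal of inactive constraints, we have $x^*=0$, $f(0)=0$ and $g(0)=0$.

We first reduce to the case \eqref{nondeg}. For $\beta\in\R^{p_2}$, $\beta\geq0$, the origin is a local minimizer of $f_\beta=f-\beta^\T g$ on the feasible set, and $E$ does not depend on the objective. If $\rank J_B(0)<r$, some $\nabla g_i(0)$ lies outside the range of $J_B(0)$. Then $\nabla f_\beta(0)$ lies in this range only for $\beta$ in a proper affine subspace. Thus \eqref{nondeg} holds for $f_\beta$ for almost every $\beta\geq0$. If \eqref{wsoc} is known for these objectives, let $\beta\to0$. The corresponding multipliers are bounded by MFCQ, and any limit point satisfies \eqref{wsoc} for $f$.

So assume \eqref{nondeg}, and suppose that \eqref{wsoc} fails. By Lemma \ref{lift}, $\max_B\varphi_B(w)=f(\bar x(w))\geq0$ near $0$. Hence the restrictions to $S$ of the matrices $H_B$, $B\in\mathcal B$, satisfy the assumptions of Lemma \ref{wind}. Let $w_0,w_1,w_2\in S$, $u_B\in\R^2$ and $j$ be given by that lemma. On the closed unit disc $D\subset\R^2$, define
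$$w(\zeta)=\alpha(w_0+v+\zeta_1w_1+\zeta_2w_2),\qquad x(\zeta)=\bar x(w(\zeta)),$$
where $\alpha>0$ and $v\in S$ are small. As $\alpha\to0$, the functions $\alpha^{-2}\varphi_B(\alpha w)$ converge to $\frac12w^\T H_Bw$ uniformly on bounded sets. By \eqref{winding}, Lemma \ref{lift}(b) and the compactness of the circle, for all sufficiently small $\alpha$ and $\|v\|$ we have
\begin{equation}\label{boundary}
B\in\mathcal B,\ B\subseteq A(x(e(\theta)))\ \Longrightarrow\ u_B^\T e(j\theta)>0.
\end{equation}
Fix such an $\alpha$, small enough that $x(D)$ lies in the neighborhood given in the statement.

Next we choose $v$ so that $x(D)$ misses $E$. Let $\pi$ be the orthogonal projection of $\R^n$ onto $S\cap\{w_1,w_2\}^\perp$, which has dimension $s-2$. The set $\pi(E)$ has Lebesgue measure zero in this space, and it is empty if $s=2$. On the other hand, $\pi(x(\zeta))=\alpha\pi(w_0+v)$ does not depend on $\zeta$. So there are arbitrarily small $v$ with $x(D)\cap E=\emptyset$, and we fix one of them.

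Let $A_\varepsilon(x)=\{i\mid g_i(x)\geq-\varepsilon\}$. If $x^\nu\to x$ are feasible and $\varepsilon_\nu\to0$, then $A_{\varepsilon_\nu}(x^\nu)\subseteq A(x)$ for large $\nu$. Since $D$ is compact and $x(D)$ has no exceptional point, there is $\varepsilon>0$ such that \eqref{boundary} holds with $A_\varepsilon$ in place of $A$, and
\begin{equation}\label{smallrank}
\rank J_{A_\varepsilon(x)}(x)\leq r+1,\quad\forall x\in x(D).
\end{equation}
Take a smooth $\chi:\R\to[0,\infty)$ that vanishes on $(-\infty,-\varepsilon]$ and has $\chi(0)>0$. Define
$$\Psi(x)=\sum_{B\in\mathcal B}u_B\prod_{i\in B}\chi(g_i(x))\in\R^2,\qquad G(\zeta)=\Psi(x(\zeta)).$$
At each point $x(\zeta)$ at least one of the products is positive, so $G(e(\theta))^\T e(j\theta)>0$ for all $\theta$. The continuous map $G$ thus has winding number $j\neq0$ on the boundary of $D$, and $G(D)$ contains a neighborhood of the origin.

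We finish by showing that $G(D)$ has measure zero. Given $\zeta\in D$, choose $B\in\mathcal B$ with $x:=x(\zeta)=x_B(w(\zeta))$. Then $G(\zeta)=G_B(\zeta)$, where $G_B=\Psi\circ x_B\circ w$ is a $C^2$ map on a neighborhood of $D$. The gradients of the two components of $\Psi$ at $x$ belong to the range of $J_{A_\varepsilon(x)}(x)$. By \eqref{smallrank}, this range has dimension at most $r+1$. It contains the $r$ independent columns of $J_B(x)$, which are orthogonal to the range of the derivative of $x_B$. Therefore the derivative of $G_B$ at $\zeta$ has rank at most one. It follows that $G(D)$ consists of critical values of the finitely many planar maps $G_B$. By Sard's theorem it has measure zero, which is a contradiction.
\end{proof}

A point at which at most $r+1$ constraints are active cannot be exceptional. This gives a criterion that only counts constraints. In contrast with the rank deficiency condition of \cite{bt}, no count is made at the minimizer.

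\begin{corollary}\label{count}
Let $x^*$ be a local minimizer of \eqref{nlp} satisfying MFCQ, with $s\neq2$. If $p_1+|A(x)|\leq r+1$ at every feasible $x\neq x^*$ near $x^*$, then \eqref{wsoc} holds.
\end{corollary}

\begin{example}
In the variables $(x,z)\in\R^s\times\R$, $s\geq3$, consider the constraints $-z\leq0$ and
$$3x_i^2-2\|x\|^2+\omega_i(x)-z\leq0,\quad i=1,\dots,s,$$
where $\omega_i(x)=o(\|x\|^2)$ is of class $C^2$. MFCQ holds at the origin, and the rank of the Jacobian matrix increases from $r=1$ to $s+1$ along $x_1=\dots=x_s$. As in Example \ref{caps}, at most two constraints are active at any other feasible point nearby. So \eqref{wsoc} holds for every objective with a local minimum at the origin.
\end{example}

\begin{example}
Zero measure cannot be replaced by finite measure in Theorem \ref{removable}, for any $s\geq2$. In the variables $(x,y,z)\in\R^2\times\R^{s-2}\times\R$, minimize $z$ subject to $\frac12x^\T A_ix-z\leq0$, with the three matrices of Example \ref{plane}. The origin is a minimizer satisfying MFCQ, with $r=1$, and \eqref{wsoc} fails. All three constraints are active only where $x=0$ and $z=0$, so $E$ lies in a subspace of dimension $s-2$.
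\end{example}

Finally, MFCQ may be replaced in Theorem \ref{removable} by the constrained constant rank of the subspace component condition considered in \cite{ahrs}. By \cite[Theorem 3.4, Lemma 3.5 and Corollary 3.9]{ahrs}, the feasible set is then described locally by a subfamily of the constraints, some of them turned into equalities, which satisfies MFCQ. This description has the same critical subspace and the same Lagrangian quadratic forms on it. Its exceptional set is contained in $E$, so Theorem \ref{removable} applies. This extends \cite[Theorem 3.7]{ahrs}, where \eqref{plusone} is assumed.

\section{Conclusions}

The rank assumptions that lead to a single Lagrange multiplier need only be imposed on the matrices, or constraints, that are active together. For Yuan's Lemma the only exception is the plane, and for local rank $k+1$ the exceptions are the $\rho(k)$ dimensions that follow $k$. For the Jacobian matrix, sets of zero $(s-2)$-dimensional measure are removable, while sets of finite measure need not be.

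One point is left open. Theorem \ref{local} determines the exceptional dimensions for general covers, but we have realized them by the active cover only when $n-k\in\{1,2,4\}$. The first case that we cannot decide for the active cover is $k=4$, $n=7$.

\begin{thebibliography}{99}

\bibitem{adams} J.F. Adams. Vector fields on spheres. {\it Ann. of Math.}, 75:603--632, 1962.

\bibitem{alp} J.F. Adams, P.D. Lax and R.S. Phillips. On matrices whose real linear combinations are nonsingular. {\it Proc. Amer. Math. Soc.}, 16:318--322, 1965.

\bibitem{al} A. Agrachev and A. Lerario. Systems of quadratic inequalities. {\it Proc. London Math. Soc.}, 105:622--660, 2012.

\bibitem{ahrs} R. Andreani, G. Haeser, M. da Rosa and T.P. Silveira. Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373, 2026.

\bibitem{ams} R. Andreani, J.M. Mart\'inez and M.L. Schuverdt. On second-order optimality conditions for nonlinear programming. {\it Optimization}, 56:529--542, 2007.

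\bibitem{ani} M. Anitescu. Degenerate nonlinear programming with a quadratic growth condition. {\it SIAM J. Optim.}, 10:1116--1135, 2000.

\bibitem{akw} C.J. Argue, F. K{\i}l{\i}n\c{c}-Karzan and A.L. Wang. Necessary and sufficient conditions for rank-one generated cones. arXiv:2007.07433, 2020.

\bibitem{akk} N. Arima, S. Kim and M. Kojima. Exact SDP relaxations for a class of quadratic programs with finite and infinite quadratic constraints. arXiv:2409.07213, 2024.

\bibitem{aru} A.V. Arutyunov. {\it Optimality Conditions: Abnormal and Degenerate Problems}. Kluwer, 2000.

\bibitem{bt} A. Baccari and A. Trad. On the classical necessary second-order optimality conditions in the presence of equality and inequality constraints. {\it SIAM J. Optim.}, 15:394--408, 2005.

\bibitem{bhrv} R. Behling, G. Haeser, A. Ramos and D.S. Viana. On a conjecture in second-order optimality conditions. arXiv:1706.07833, 2017.

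\bibitem{bs} J.F. Bonnans and A. Shapiro. {\it Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{cy} X. Chen and Y. Yuan. A note on quadratic forms. {\it Math. Program.}, 86:187--197, 1999.

\bibitem{haeser} G. Haeser. An extension of Yuan's Lemma and its applications in optimization. {\it J. Optim. Theory Appl.}, 174:641--649, 2017.

\bibitem{masc} W.F. Mascarenhas. A simple canonical form for nonlinear programming problems and its use. {\it J. Optim. Theory Appl.}, 181:456--469, 2019.

\bibitem{ms} J.W. Milnor and J.D. Stasheff. {\it Characteristic Classes}. Princeton University Press, 1974.

\bibitem{pataki} G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. {\it Math. Oper. Res.}, 23:339--358, 1998.

\bibitem{sx} M. Song and Y. Xia. Polyak's convexity theorem, Yuan's lemma and S-lemma: extensions and applications. arXiv:2108.08517, 2021.

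\bibitem{yab} B. Yang, K. Anstreicher and S. Burer. Quadratic programs with hollows. {\it Math. Program.}, 170:541--553, 2018.

\bibitem{yuan} Y. Yuan. On a subproblem of trust region algorithms for constrained optimization. {\it Math. Program.}, 47:53--63, 1990.

\end{thebibliography}

\end{document}
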